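# THE BEST ATTAINABLE ACCURACY IN SOLVING EQUATIONS WITH ROUNDOFF NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $m$ equations in $n$ unknowns whose residuals are observed once, with independent, uniformly distributed roundoff errors of known widths. Further independent errors with mean zero and known variance bounds are allowed. Lam and McPherson showed that a least squares step with inverse covariance weights is the best first order estimator of the solution. We ask what can be attained by arbitrary estimators.

For every linear system whose matrix $J$ has rank $n$, a fixed point equation defines a diagonal weight matrix $R$. For pure roundoff it is given by the $\ell_1$ Lewis weights. Let $P=[J^TRJ]^{-1}$. We show that a least squares step with weight $R$, taken after the residuals have been suitably rounded a second time, is unbiased and has covariance at most $64P$. Conversely, for the quadratic loss with matrix $W$, every estimator has worst case risk at least $c\operatorname{tr}(WP)/\log(en/r)$. Here $c>0$ is an absolute constant and $r$ is the effective rank of $WP$. The logarithm cannot be improved. The minimax risk is thus determined within a factor of order $\log(en)$ in all cases, and within a constant when $r$ is proportional to $n$. The same bounds hold locally for $C^2$ nonlinear systems as the noise level tends to zero.

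## I. INTRODUCTION

Our subject is the accuracy with which one can locate a solution $x^*$ of

$$f(x)=b,\qquad f:\mathbb R^n\to\mathbb R^m, \tag{1}$$

when the residuals are available only to finite precision. Let $x^k$ be the current iterate, and let $J$ be the Jacobian matrix there. We assume throughout that $J$ has rank $n$ and that its rows $a_i^T$ are nonzero. If $y$ is the computed value of $b-f(x^k)$, the iteration of Lam and McPherson [1] is

$$x^{k+1}=x^k+[J^TRJ]^{-1}J^TR\,y. \tag{2}$$

They showed that (2) is the best first order estimator of $x^*$ when $R$ is the inverse covariance matrix of the computation noise. This leaves open how well an unrestricted estimator can do.

Put $\theta=x^*-x^k$. For linear $f$, and to first order in general, the model is

$$y=J\theta+N,\qquad N_i=\delta_iU_i+\eta_i. \tag{3}$$

Here $\delta_i>0$ is the rounding unit of equation $i$, and $U_i$ is uniform on $[-\frac12,\frac12]$. The term $\eta_i$ collects the other errors; it has mean zero and variance at most $\rho_i^2$. All $2m$ variables are independent, and the $\delta_i$ and $\rho_i\ge0$ are known. We speak of *pure roundoff* when every $\rho_i=0$. For a positive semidefinite $W\ne0$, define the minimax risk

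$$\mathcal M(W)\triangleq\inf_{\hat\theta}\ \sup\ E\,(\hat\theta-\theta)^TW(\hat\theta-\theta).$$

The infimum is over all estimators $\hat\theta(y)$, and the supremum is over $\theta$ and the laws of the $\eta_i$.

It is known that nonlinear estimators can reduce the mean square error from order $1/m$ to order $1/m^2$. With $n$ fixed, this was shown for particular families of rows in [2] and for random rows in [3], which also gives a lower bound of that order. Powell and Whitehouse [4] obtained the upper bound $O(\delta^2n^3/m^2)$ for rows drawn uniformly from the sphere. Yi and Neykov [5] gave finite sample bounds for the Chebyshev estimator with random rows, and found it nearly minimax for some designs and suboptimal for others. Analyses of finite precision Newton methods, such as [6], concern the accuracy of a given iteration. We know of no earlier upper and lower bounds which agree, even within logarithms, for every $J$.

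We propose to choose the weights from the equations

$$R=\operatorname{diag}(1/q_i),\quad P=[J^TRJ]^{-1},\quad \sigma_i=(a_i^TPa_i)^{1/2},\quad q_i=\rho_i^2+\delta_i\rho_i+\delta_i\sigma_i. \tag{4}$$

Our main result is that, in the model (3),

$$\frac{c\,\operatorname{tr}(WP)}{\log(en/r)}\le\mathcal M(W)\le64\operatorname{tr}(WP),\qquad r\triangleq\frac{\operatorname{tr}(WP)}{\lambda_{\max}(WP)}\in[1,n]. \tag{5}$$

In particular, $cn\le\mathcal M(J^TRJ)\le64n$.

Section II solves (4) and proves the upper bound. Section III proves the lower bound and shows that its logarithm is needed. In Section IV we apply the result to equations of equal precision and to the nonlinear system (1).

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The integer nearest to $x$ is $\operatorname{rd}(x)$, with ties rounded upward. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

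## II. THE ITERATION EQUATION

We first establish the properties of the weights. We then show how a rough estimate of $\theta$ reduces the variance of a residual, and combine the two in an algorithm.

### II.1 Properties of the Weight Matrix

Put $p_i=\rho_i^2+\delta_i\rho_i$. For positive definite $X$, define

$$T(X)\triangleq\Big[\sum_i\frac{a_ia_i^T}{p_i+\delta_i(a_i^TXa_i)^{1/2}}\Big]^{-1}.$$

Comparing denominators, we see that for $\kappa\ge1$,

$$X\preceq\kappa X'\quad\text{implies}\quad T(X)\preceq\sqrt\kappa\,T(X'). \tag{6}$$

**Lemma 1**

Equations (4) have exactly one solution. The iteration $X\mapsto T(X)$ converges to $P$ from every positive definite start.

*Proof:* The positive definite matrices are complete in the Thompson metric, which is the least $\log\kappa$ such that $\kappa^{-1}X'\preceq X\preceq\kappa X'$. By (6), $T$ is a contraction with ratio $1/2$. Equations (4) say that $P=T(P)$. Q.E.D.

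Define $u_i=P^{1/2}a_i/\sigma_i$ and $w_i=\sigma_i^2/q_i$. Then

$$\|u_i\|=1,\qquad\sum_iw_iu_iu_i^T=I,\qquad 0<w_i\le1,\qquad\sum_iw_i=n. \tag{7}$$

For pure roundoff, the $w_i$ are the $\ell_1$ Lewis weights [7] of the rows $a_i/\delta_i$, and the contraction argument is that of Cohen and Peng [8]. In this case $q_i=\delta_i^2w_i$. Apart from a constant, the variance of each equation has been multiplied by its Lewis weight, whose average is $n/m$. If instead $\rho_i\ge\delta_i$, then $\sigma_i^2\le q_i$ gives $\rho_i^2\le q_i\le4\rho_i^2$, and we recover the weight of [1] within a constant.

We shall need the following form of the solution of the Kadison–Singer problem.

**Lemma 2** [9, Corollary 1.5]

Suppose $\sum_iv_iv_i^T=I$ and $\|v_i\|^2\le\varepsilon$ for all $i$. Then the indices may be divided into two sets, over each of which $\|\sum v_iv_i^T\|\le(1/\sqrt2+\sqrt\varepsilon)^2$.

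**Lemma 3**

Let $S_0=\{i:w_i>1/40\}$. The other indices may be divided into sets $S_1,S_2$ with the following property. For $j=1,2$, the system obtained by deleting the equations in $S_j$ has rank $n$, and its solution $P_j$ of (4) satisfies $P_j\preceq16P$.

*Proof:* Take the vectors $\sqrt{w_i}\,u_i$, replacing each one with $i\in S_0$ by 40 copies of $\sqrt{w_i/40}\,u_i$. Apply Lemma 2 with $\varepsilon=1/40$, and discard the copies. Since $(1/\sqrt2+1/\sqrt{40})^2<3/4$, the resulting sets satisfy

$$\sum_{i\notin S_j}a_ia_i^T/q_i\succeq\tfrac14P^{-1}.$$

Thus the reduced system has rank $n$, and its map $T_j$ satisfies $T_j(P)\preceq4P$. Let $\kappa\ge1$ be least such that $P_j\preceq\kappa P$. By (6), $P_j=T_j(P_j)\preceq4\sqrt\kappa\,P$. Hence $\kappa\le16$. Q.E.D.

### II.2 Rounding the Residuals Again

The next lemma rests on the unbiasedness of random rounding [10]. Here the original roundoff error supplies the randomness.

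**Lemma 4**

Let $\tilde\theta$ be a fixed vector, and put

$$\hat y_i=a_i^T\tilde\theta+\delta_i\operatorname{rd}\Big(\frac{y_i-a_i^T\tilde\theta}{\delta_i}\Big). \tag{8}$$

Then $E\hat y_i=a_i^T\theta$ and $\operatorname{Var}\hat y_i\le p_i+\delta_i|a_i^T(\tilde\theta-\theta)|$.

*Proof:* Let $x$ be a real number with fractional part $t$. Then $\operatorname{rd}(x+U_i)$ equals $\lfloor x\rfloor+1$ with probability $t$, and $\lfloor x\rfloor$ otherwise. Its mean is $x$, and its variance is $t(1-t)\le|x|$.

Apply this, given $\eta_i$, with $x=(\eta_i-a_i^T(\tilde\theta-\theta))/\delta_i$. The conditional mean of $\hat y_i$ is $a_i^T\theta+\eta_i$. Its conditional variance is at most $\delta_i|\eta_i|+\delta_i|a_i^T(\tilde\theta-\theta)|$. Averaging over $\eta_i$ gives the result. Q.E.D.

### II.3 Computational Procedures

Each set $S_j$ will be rounded about an estimate obtained without it. Exchanging two parts of the data in this way is a standard device [11], and recursion on subsets of rows is used in [8] to compute Lewis weights.

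**Algorithm 1**

Step 1: Solve (4), and choose $S_0,S_1,S_2$ as in Lemma 3. These choices are made without reference to $y$.

Step 2: For each nonempty $S_j$, $j=1,2$, apply Algorithm 1 to the equations outside $S_j$. Call the result $\tilde\theta_j$.

Step 3: For $i\in S_0$, put $\hat y_i=y_i$. For $i\in S_j$, $j=1,2$, compute $\hat y_i$ from (8) with $\tilde\theta=\tilde\theta_j$.

Step 4: Return $\hat\theta=[J^TRJ]^{-1}J^TR\,\hat y$.

Every recursive call has fewer equations, so the procedure terminates. Step 4 is (2) with $\hat y$ in place of $y$. By induction, the estimator is equivariant: $\hat\theta(y+Jh)=\hat\theta(y)+h$ for every $h$.

**Theorem 1**

In the model (3), Algorithm 1 is unbiased and

$$E(\hat\theta-\theta)(\hat\theta-\theta)^T\preceq64P.$$

In particular, the upper bound in (5) holds.

*Proof:* We use induction on $m$. When $m=n$, every $w_i=1$ and no recursive call occurs. Write

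$$\hat\theta-\theta=\Delta_0+\Delta_1+\Delta_2,\qquad \Delta_j=P\sum_{i\in S_j}a_i\frac{\hat y_i-a_i^T\theta}{q_i}.$$

If $i\in S_0$, then $\sigma_i^2>q_i/40\ge\delta_i\sigma_i/40$. Hence $q_i\ge\rho_i^2+\delta_i^2/40$, and

$$\operatorname{Var}\hat y_i\le\rho_i^2+\delta_i^2/12\le4q_i. \tag{9}$$

Now let $j=1$ or $2$, and condition on the errors outside $S_j$. This fixes $\tilde\theta_j$ and $\Delta_0$. By Lemma 4, the variables $\hat y_i-a_i^T\theta$, $i\in S_j$, are conditionally independent with mean zero. Therefore $E\Delta_j=0$ and $E\Delta_0\Delta_j^T=0$.

By induction and Lemma 3, the second moment matrix of $\tilde\theta_j-\theta$ is at most $64P_j\preceq32^2P$. Lemma 4 then gives

$$\operatorname{Var}\hat y_i\le p_i+32\,\delta_i\sigma_i\le32q_i,\qquad i\in S_j. \tag{10}$$

By (9) and (10), the covariance of $\hat\theta$ is at most

$$E\Delta_0\Delta_0^T+2E\Delta_1\Delta_1^T+2E\Delta_2\Delta_2^T\preceq64P\Big[\sum_i\frac{a_ia_i^T}{q_i}\Big]P=64P.$$

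Q.E.D.

The sets in Step 1 can be found by a finite search, for which we claim no efficiency. For pure roundoff they may be avoided by using Pitman's estimator [12]. Let

$$\Omega(y)\triangleq\{t\in\mathbb R^n:|y_i-a_i^Tt|\le\delta_i/2\text{ for all }i\}.$$

**Theorem 2**

For pure roundoff, the centroid of $\Omega(y)$ is unbiased with covariance at most $64P$. A point drawn uniformly from $\Omega(y)$ is unbiased with covariance at most $128P$.

*Proof:* Write $N=Jt+N^\perp$, with $N^\perp$ orthogonal to the range of $J$. Given $N^\perp$, the vector $-t$ is uniform on $\Omega(N^\perp)$. An equivariant estimator has error $t+\hat\theta(N^\perp)$, whose conditional second moment matrix is at least $\operatorname{Cov}(t\mid N^\perp)$. The centroid has conditional mean error zero and gives equality. Its covariance is therefore at most that of Algorithm 1. A uniform draw adds the same conditional covariance once more. Q.E.D.

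Approximately uniform points of a polytope can be generated in polynomial time [13].

## III. A LOWER BOUND FOR ALL ESTIMATORS

The Cramér–Rao inequality does not apply to uniform noise. We replace it by a bound involving a weighted least squares covariance with random weights, and then compare that covariance with $P$.

### III.1 An Information Inequality

**Lemma 5** [14]

If $J$ has rank $n$, the matrices $[J^TDJ]^{-1}J^TD$ are bounded uniformly over all positive diagonal $D$.

Divide the indices into sets $\mathcal U$ and $\mathcal G$, and let the independent errors be as follows.

- For $i\in\mathcal U$, $N_i$ is uniform on $[-\delta_i/2,\delta_i/2]$, and $s_i\triangleq\delta_i/2-|N_i|$.
- For $i\in\mathcal G$, $N_i$ has a smooth positive density $g_i$, and $s_i>0$ is a constant such that $\int(g_i')^2/g_i\le s_i^{-2}$.

Put

$$H\triangleq\sum_ia_ia_i^T/s_i^2. \tag{11}$$

Let $B_M(W)$ be the least average risk when $\theta$ is drawn, independently of $N$, from the density $\mu_M(\theta)=\prod_jM^{-1}\cos^2(\pi\theta_j/2M)$ on $[-M,M]^n$.

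The proof below follows the van Trees inequality [15], but uses a displacement which depends on the noise. Displacements which slow down near hard constraints appear in [16, 17]. The estimate (15) is the strong self-concordance of the logarithmic barrier [18].

**Lemma 6**

$$\liminf_{M\to\infty}B_M(W)\ge\tfrac14\operatorname{tr}(W\,EH^{-1}).$$

*Proof:* It suffices to treat $W=vv^T$, since the least risk for a sum of losses is at least the sum of the least risks. Define

$$h=H^{-1}v,\qquad\phi_i=a_i^Th,\qquad\ell_i=H^{-1}a_i/s_i^2.$$

These are functions on the box in which $(N_i)_{i\in\mathcal U}$ lies. For $j\in\mathcal U$, write $\partial_j=\partial/\partial N_j$ and $s_j'=\partial_js_j=\pm1$. Then

$$\partial_jh=2s_j's_j^{-3}\phi_jH^{-1}a_j=2s_j's_j(\ell_j^Tv)\ell_j,\qquad\phi_j=s_j^2\,\ell_j^Tv. \tag{12}$$

The $\ell_j$ are bounded by Lemma 5. Hence $h$ extends to a Lipschitz function on the closed box, and $\phi_j$ vanishes where $s_j=0$.

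For fixed $y$, the joint density $p(y,\theta)$ is supported on a polytope in $\theta$. The field $p(y,\theta)h(y-J\theta)$ has zero normal component on each facet, since either $\mu_M$ or the corresponding $\phi_j$ vanishes there. For an estimator of finite risk, the divergence theorem therefore gives

$$E[v^T(\hat\theta-\theta)\,\psi]=E\,v^Th, \tag{13}$$

where

$$\psi=\frac{\operatorname{div}_\theta(ph)}{p}=h^T\nabla\log\mu_M-\sum_{i\in\mathcal G}\phi_i\frac{g_i'(N_i)}{g_i(N_i)}-\sum_{i\in\mathcal U}\partial_i\phi_i.$$

The scores $\nabla\log\mu_M$ and $g_i'/g_i$ have mean zero. They are independent of one another and of $(N_i)_{i\in\mathcal U}$. Thus the three terms of $\psi$ are orthogonal. The first has second moment $\pi^2M^{-2}E\|h\|^2$. The second has second moment at most $E\sum_{\mathcal G}\phi_i^2/s_i^2$.

For the third term we use

$$E[\partial_i\phi_i\,\partial_j\phi_j]=E[\partial_j\phi_i\,\partial_i\phi_j],\qquad i,j\in\mathcal U. \tag{14}$$

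To prove (14), reflect each $\phi_i$ oddly across the faces $s_i=0$ and evenly across all other faces. This produces periodic Lipschitz functions. Both integrands are even under every reflection, and their integrals over a period agree by Parseval's identity.

The $m\times m$ matrix $\Pi_{ij}=a_i^TH^{-1}a_j/(s_is_j)$ is an orthogonal projection, so $\sum_j\Pi_{ij}^2\le1$. With $\xi_i=s_i'\phi_i/s_i$, equation (12) gives

$$\sum_{i,j\in\mathcal U}\partial_j\phi_i\,\partial_i\phi_j=4\sum_{i,j\in\mathcal U}\Pi_{ij}^2\xi_i\xi_j\le4\sum_{i\in\mathcal U}\phi_i^2/s_i^2. \tag{15}$$

Since $\sum_i\phi_i^2/s_i^2=h^THh=v^Th$, we obtain $E\psi^2\le4E\,v^Th+O(M^{-2})$. Apply the Cauchy–Schwarz inequality to (13), and let $M\to\infty$. Q.E.D.

### III.2 Least Squares with Random Weights

When $\mathcal U$ is nonempty, $H$ has no finite mean, so Jensen's inequality cannot give the required bound on $EH^{-1}$. We compare $H$ with a Poisson sum.

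Given finitely many rates $w_i>0$, let $\Xi$ be a Poisson process of pairs $(i,t)$, $t>0$, with intensity $w_i\,dt$. Mecke's formula [19, Theorem 4.1] states that

$$E\sum_{(i,t)\in\Xi}\Phi(i,t,\Xi)=\sum_iw_i\int_0^\infty E\,\Phi(i,t,\Xi\cup\{(i,t)\})\,dt \tag{16}$$

for $\Phi\ge0$. It also holds for signed $\Phi$ if either side is finite for $|\Phi|$. Fix $0<\tau\le1$.

**Lemma 7**

Let $G$ be a fixed positive definite matrix, let $z_i$ be fixed vectors, and let $d_i$ be fixed numbers. Put

$$F=\min_x\Big[x^TGx+\sum_{(i,t)\in\Xi}\frac{(d_i+z_i^Tx)^2}{t^2+\tau^2}\Big],\qquad L=G+\sum_{(i,t)\in\Xi}\frac{z_iz_i^T}{t^2+\tau^2},$$

and $\gamma_i=(\tau^2+z_i^TL^{-1}z_i)^{1/2}$. Then

$$EF\le\pi\sum_iw_id_i^2\,E\gamma_i^{-1}.$$

*Proof:* The choice $x=0$ shows that $EF<\infty$. Let $\zeta_i$ be the value of $d_i+z_i^Tx$ at the minimizer, and put $\lambda_{i,t}=\zeta_i/(t^2+\tau^2)$. The normal equations and the definition of $F$ give, respectively,

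$$F=\sum_\Xi d_i\lambda_{i,t},\qquad F\ge\sum_\Xi t^2\lambda_{i,t}^2.$$

Suppose that a point $(i,t)$ is added to $\Xi$. By the rank one update formula for $L^{-1}$, the new value of $\lambda_{i,t}$ is $\zeta_i/(t^2+\gamma_i^2)$, where $\zeta_i$ and $\gamma_i$ are computed before the addition. Hence (16) yields

$$EF\ge\frac\pi4\sum_iw_iE\frac{\zeta_i^2}{\gamma_i},\qquad EF=\frac\pi2\sum_iw_id_iE\frac{\zeta_i}{\gamma_i}.$$

The first relation, together with $\gamma_i\ge\tau$, supplies the absolute convergence needed for the second. By the Cauchy–Schwarz inequality,

$$(EF)^2\le\frac{\pi^2}4\Big(\sum_iw_id_i^2E\gamma_i^{-1}\Big)\frac4\pi EF.$$

Q.E.D.

Call a finite family of unit vectors $u_i$ with rates $w_i$ *admissible* if $\sum w_iu_iu_i^T\preceq I$. For such a family, define

$$K\triangleq I+\sum_{(i,t)\in\Xi}\frac{u_iu_i^T}{t^2+\tau^2}. \tag{17}$$

**Lemma 8**

There is an absolute constant $0<c_0\le1$ such that every admissible family, in every dimension, satisfies

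$$EK^{-1}\succeq\frac{c_0}{\log(e/\tau)}\,I.$$

*Proof:* Put $\alpha(v)=v^TK^{-1}v$. Let $\Lambda$ be the supremum of $E(\alpha(v)+\tau^2)^{-1/2}$ over all dimensions, admissible families and unit vectors $v$. Then $\Lambda\le1/\tau$. We shall bound $\Lambda$ in terms of its own square root.

Fix a family and a unit vector $v$. Put $d_i=u_i^Tv$ and $z_i=u_i-d_iv$, so that $\sum w_id_i^2\le1$. The set $\mathcal N=\{i:d_i^2>1/2\}$ has total rate at most 2. Define

$$Y=1+\sum_{(i,t)\in\Xi,\ i\in\mathcal N}t^{-2}.$$

For every $\beta>0$,

$$E\min(1,\beta^2(Y-1))\le2\int_0^\infty\min(1,\beta^2/t^2)\,dt=4\beta. \tag{18}$$

In particular, $\Pr(Y-1\ge x)\le4x^{-1/2}$, and so $EY^{3/8}\le C$.

We have $1/\alpha(v)=\min_{x\perp v}(v+x)^TK(v+x)$. The identity matrix and the terms of (17) with $i\in\mathcal N$ sum to at most $YI$. Hence

$$1/\alpha(v)\le Y+F,$$

where $F$ is the minimum in Lemma 7, taken on $v^\perp$ with $G=YI$ and the indices outside $\mathcal N$. The points with these indices are independent of $Y$.

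For $i\notin\mathcal N$ we have $1/2\le\|z_i\|^2\le1$. Thus the unit vectors $u_i'=z_i/\|z_i\|$, with rates $w_i/2$, form an admissible family on $v^\perp$. The points $(i,2t)$ are a Poisson process with these rates. Let $K'$ and $\alpha'$ belong to this new family. Since $(t^2+\tau^2)^{-1}\le4((2t)^2+\tau^2)^{-1}$, we have $L\preceq4YK'$. Consequently

$$\gamma_i^2\ge\frac{\tau^2+\alpha'(u_i')}{8Y},\qquad E[\gamma_i^{-1}\mid Y]\le\Lambda\sqrt{8Y}.$$

Lemma 7, applied conditionally on $Y$, gives

$$E[1/\alpha(v)\mid Y]\le Y+9\Lambda\sqrt Y.$$

Use Markov's inequality conditionally, followed by (18) and $\min(1,x)\le x^{3/4}$. For $0<\beta\le1$, we obtain

$$\Pr(\alpha(v)\le\beta^2)\le E\min(1,\beta^2Y+9\Lambda\beta^2\sqrt Y)\le5\beta+C(\Lambda\beta^2)^{3/4}. \tag{19}$$

It follows that

$$\begin{aligned}E(\alpha(v)+\tau^2)^{-1/2}&\le\int_\tau^\infty\Pr(\alpha(v)\le\beta^2)\frac{d\beta}{\beta^2}\\&\le1+5\log\frac1\tau+\int_0^\infty\min\big(1,C(\Lambda\beta^2)^{3/4}\big)\frac{d\beta}{\beta^2}\\&\le1+5\log\frac1\tau+C\sqrt\Lambda.\end{aligned}$$

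Taking the supremum and using $\Lambda<\infty$, we find $\Lambda\le C\log(e/\tau)$. Finally, take $\beta^2=c/\log(e/\tau)$ with $c$ small enough that (19) is at most $1/2$. Then $E\alpha(v)\ge\beta^2/2$. Q.E.D.

### III.3 The Minimax Risk

**Theorem 3**

In the model (3), for every positive semidefinite $W\neq0$ and with $r$ as in (5),

$$\mathcal M(W)\ge\frac{c\operatorname{tr}(WP)}{\log(en/r)}.$$

The same bound holds for $\liminf_{M\to\infty}B_M(W)$ under a noise law, independent of $W$, in which each $\eta_i$ is zero or Gaussian.

*Proof:* Let $\mathcal G=\{i:p_i\ge\delta_i\sigma_i\}$, and let $\mathcal U$ be its complement. Take $\eta_i=0$ on $\mathcal U$. On $\mathcal G$, take $\eta_i$ Gaussian with variance $\rho_i^2$, which is positive there.

We first bound the Fisher information for $i\in\mathcal G$, omitting the subscript. It is at most $\rho^{-2}$, since convolution does not increase it. Suppose $\rho\le\delta$, and let $\varphi$ be the standard normal density. For $x\ge0$ and $z=(x-\delta/2)/\rho$,

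$$|g'(x)|\le\frac{\varphi(z)}{\delta\rho},\qquad g(x)\ge\frac1\delta\int_z^{z+1}\varphi\ \ge\ \frac{\varphi(z)e^{-|z|-1/2}}\delta.$$

As $g$ is even, $\int(g')^2/g\le C/(\delta\rho)$. In all cases, then, the information is at most $C/p_i$. Since $q_i\le2p_i$ on $\mathcal G$, we may take $s_i^2=q_i/C$ there.

By Lemma 6, it remains to bound $\operatorname{tr}(W\,EH^{-1})$. This quantity is unchanged when $a_i$ is replaced by $P^{1/2}a_i$ and $W$ by $P^{1/2}WP^{1/2}$. We may therefore assume that $P=I$ and $a_i=\sigma_iu_i$. By (7), the terms of $H$ from $\mathcal G$ sum to at most $CI$.

Let $\Xi$ be the Poisson process of the family (7), and let $t_i$ be its first point with index $i$. For $i\in\mathcal U$, the variable $s_i$ is uniform on $[0,\delta_i/2]$, so we may realize it as

$$s_i=\tfrac12\delta_i(1-e^{-w_it_i}).$$

On $\mathcal U$ we have $q_i\le2\delta_i\sigma_i$, that is, $\sigma_i/\delta_i\le2w_i$. Since $(1-e^{-x})^{-1}\le1+1/x$ and $w_i\le1$,

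$$\sigma_i^2/s_i^2\le32(w_i+t_i^{-2}).$$

Also, $t^{-2}\le2/(t^2+\tau^2)$ whenever $t\ge\tau$. Therefore $H\preceq C(K+B)$, where $K$ is given by (17) and

$$B=\sum_{(i,t)\in\Xi,\ t<\tau}u_iu_i^T/t^2.$$

By (7), the expected rank of $B$ is at most $\tau n$. The matrix $K^{-1}-(K+B)^{-1}$ lies between $0$ and $I$, and has rank at most that of $B$. Lemma 8 now gives

$$C\operatorname{tr}(W\,EH^{-1})\ge\frac{c_0\operatorname{tr}W}{\log(e/\tau)}-\tau n\|W\|. \tag{20}$$

Here $\operatorname{tr}W=r\|W\|$. Choose $\sqrt\tau=c_0r/(4n)$. Since $\tau\log(e/\tau)\le2\sqrt\tau$, the subtracted term in (20) is at most half of the first. Moreover, $\log(e/\tau)\le C\log(en/r)$. Q.E.D.

### III.4 The Logarithm Cannot Be Improved

For $J=I$ and pure roundoff with unit widths, $P=I$ and Lemma 6 gives $\mathcal M(W)\ge\operatorname{tr}W/48$. Thus the upper end of (5) is attained within a constant.

The lower end is attained as well. Eliminating an unknown from two equations produces triangular noise, which is known to allow a logarithmic gain [20]. We include a proof of the estimate needed.

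**Theorem 4**

For all integers $1\le r\le n$, there are a pure roundoff problem in $n$ unknowns and a matrix $W$, with effective rank $r$ as in (5), such that

$$\mathcal M(W)\le\frac{C\operatorname{tr}(WP)}{\log(en/r)}.$$

*Proof:* Take all $\delta_i=1$, and put $\nu=\lfloor n/r\rfloor-1$. If $\nu<256$, the logarithm is bounded, and we may take $J=I$ with $W$ a projection of rank $r$.

Otherwise consider a block with unknowns $\theta_0,\dots,\theta_\nu$, whose $2\nu$ equations measure $\theta_j\pm\theta_0/2$ for $1\le j\le\nu$. Here $J^TJ=\operatorname{diag}(\nu/2,2,\dots,2)$. Substitution in (4) shows that

$$P=\frac{\nu+1}{2\nu}[J^TJ]^{-1},\qquad\text{so that}\qquad P_{00}\ge1/\nu.$$

The differences of the paired observations are $D_j=\theta_0+V_j$, where the $V_j$ are independent with density $(1-|t|)_+$.

Put $\varepsilon=\nu^{-1/4}$, and define the continuous, odd, nondecreasing function

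$$\chi(t)=\operatorname{sgn}(t)\Big[\frac1{\max(1-|t|,\varepsilon)}-1\Big].$$

Let $\hat\theta_0$ be the least root of $\sum_j\chi(D_j-\hat\theta_0)=0$ in $[\min D_j,\max D_j]$. Then $|\hat\theta_0-\theta_0|\le1$. For $0\le x\le\varepsilon$,

$$\frac d{dx}E\chi(V_j+x)=\int\chi'(t)(1-|t-x|)_+\,dt\ge\int_{1/2}^{1-\varepsilon}\frac{dt}{1-t}\ge\frac{\log\nu}8.$$

Thus $\chi(V_j+x)$ has mean at least $(x\log\nu)/8$. Its absolute value is at most $2/\max(1-|V_j|,\varepsilon)$. It is therefore bounded by $2/\varepsilon$ and has second moment at most $C\log\nu$. By monotonicity and Bernstein's inequality,

$$\Pr(\hat\theta_0<\theta_0-x)\le\Pr\Big(\sum_j\chi(V_j+x)\le0\Big)\le\exp(-cx^2\nu\log\nu)$$

for $0\le x\le\varepsilon$. The other tail is bounded in the same way. Integrating, we obtain

$$E(\hat\theta_0-\theta_0)^2\le\frac C{\nu\log\nu}+2e^{-c\sqrt\nu}\le\frac{CP_{00}}{\log\nu}.$$

Take $r$ independent blocks, and give each remaining unknown one equation of its own. Let $W$ project onto the $r$ coordinates $\theta_0$. Then $WP$ has $r$ equal nonzero eigenvalues, and $\log\nu\ge c\log(en/r)$. Q.E.D.

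## IV. USES OF THE BOUNDS

### IV.1 Equations of Equal Precision

The bound obtained for random rows in [4] holds for every unit norm tight frame, and no other choice of unit rows or of estimator improves its order.

**Theorem 5**

Consider pure roundoff with $\delta_i=\delta$ and $\|a_i\|=1$ for all $i$. Then

$$\mathcal M(I)\ge c\,\delta^2n^3/m^2.$$

If $J^TJ=(m/n)I$, then also $\mathcal M(I)\le64\,\delta^2n^3/m^2$.

*Proof:* In the second case, $P=(n\delta/m)^2I$ solves (4), and Theorem 1 applies.

In general $a_i^TP^{1/2}a_i\le\sigma_i$, so

$$\operatorname{tr}P^{-1/2}=\sum_i\frac{a_i^TP^{1/2}a_i}{\delta\sigma_i}\le\frac m\delta.$$

Hence at least $n/2$ eigenvalues of $P$ are at least $\lambda=(n\delta/2m)^2$. Let $W$ equal $\lambda P^{-1}$ on the span of their eigenvectors, and zero on its orthogonal complement. Then $W\preceq I$, $r\ge n/2$ and $\operatorname{tr}(WP)\ge\lambda n/2$. Apply Theorem 3. Q.E.D.

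For comparison, the best first order estimator has mean square error $\delta^2n^2/(12m)$ on such a tight frame. It loses a factor of order $m/n$.

### IV.2 Nonlinear Equations

We return to (1). Fix $x^k$, and suppose that we observe

$$y=f(x^*)-f(x^k)+\varepsilon N,$$

with $N$ as in (3). Let $\mathcal M_\varepsilon(W)$ be the minimax risk for estimating $x^*$ in the ball $\|x^*-x^k\|\le d_\varepsilon$. Define $P$ and $r$ from $J=J(x^k)$.

**Theorem 6**

Let $f$ be $C^2$ near $x^k$. Suppose that $d_\varepsilon/\varepsilon\to\infty$ and $d_\varepsilon^2/\varepsilon\to0$ as $\varepsilon\to0$. Then

$$\frac{c\operatorname{tr}(WP)}{\log(en/r)}\le\liminf_{\varepsilon\to0}\frac{\mathcal M_\varepsilon(W)}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\frac{\mathcal M_\varepsilon(W)}{\varepsilon^2}\le64\operatorname{tr}(WP).$$

The upper bound is met by the single step $x^{k+1}=x^k+\varepsilon\hat\theta(y/\varepsilon)$, with $\hat\theta$ from Algorithm 1.

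*Proof:* Put $\theta=(x^*-x^k)/\varepsilon$. By Taylor's theorem,

$$y/\varepsilon=J\theta+N+\omega,$$

where the nonrandom vector $\omega$ is $O(d_\varepsilon^2/\varepsilon)$ uniformly on the ball. By equivariance, the error of the step is $\varepsilon\hat\theta(N+\omega)$.

The vector $(\delta_iU_i+\omega_i)_i$ can be coupled with a copy of $(\delta_iU_i)_i$, independently of $\eta$, so that they agree with probability $1-o(1)$. Since $|\hat y_i-y_i|\le\delta_i/2$ in Algorithm 1, $\hat\theta$ is a linear map plus a bounded one. The event of disagreement therefore contributes $o(1)$ to the second moments, uniformly over the laws of $\eta$. Theorem 1 gives the upper bound.

For the lower bound, fix $M$ and the noise law of Theorem 3. For small $\varepsilon$, every $\theta\in[-M,M]^n$ corresponds to a point of the ball. Replace any estimator of $\theta$ by a nearest point of this cube in the seminorm defined by $W$. For $\theta$ in the cube, this does not increase the loss and makes it bounded.

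Since $N$ has a density, the laws of $J\theta+N+\omega$ and $J\theta+N$ differ by $o(1)$ in total variation, uniformly on the cube. Hence $\liminf_{\varepsilon\to0}\mathcal M_\var(W)/\varepsilon^2\ge B_M(W)$, where $\mathcal M_\var$ stands for $\mathcal M_\varepsilon$. Let $M\to\infty$ and apply Theorem 3. Q.E.D.

## V. CONCLUDING REMARKS

Under independent uniform roundoff, the accuracy attainable by arbitrary estimators is still described by a matrix of the form $[J^TRJ]^{-1}$. The proper weights depend on how accurately the whole system predicts each equation, and a contraction computes them. The description holds for every matrix of full column rank, with absolute constants and a logarithm of the best possible order.

The results use independence and known rounding units, and they concern one observation of the residuals. The nonlinear statement is local and asymptotic. For an individual $J$ and a loss of small effective rank, (5) does not locate the risk within the logarithmic range. It would be of interest to know whether the finer lower bound of Lemma 6 is always attained within a constant for pure roundoff. We have not proved this.
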